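# When does uniqueness imply solvability in polynomial variational inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the variational inequality $\mathrm{VI}(f,K,q)$ has at most one solution for every $q$. Gowda and Sossa proved that it is then solvable for every $q$, provided that $K$ is a pointed cone, $f$ is weakly homogeneous of positive degree, and the complementarity problem of the leading term of $f$ has only the zero solution. They asked whether the last assumption can be removed. We show that it is needed on every proper cone of dimension at least two, even for polynomial maps of degree six. In our example, solvability fails on an open set of vectors $q$, although all the problems are strictly feasible. More generally, let $K$ be a closed convex set that is planar or lies within bounded distance of the span of its recession cone, as all cones and polyhedra do. We prove that uniqueness implies solvability for all polynomial maps on $K$ exactly when $K$ is bounded, an affine subspace, or a half-line. Some restriction on $K$ is necessary: we construct an unbounded, line-free, three-dimensional convex set on which uniqueness forces every polynomial map to be coercive.

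**Key Words:** Variational inequality, complementarity problem, polynomial map, global unique solvability, recession cone, Ax–Grothendieck theorem

**Mathematics Subject Classification:** 90C33, 14P10, 52A20

## 1 Introduction

The starting point of this paper is a question in [7]. Let $K$ be a nonempty closed convex set in a finite dimensional real Hilbert space $H$. For $f:K\to H$ and $q\in H$, the problem $\mathrm{VI}(f,K,q)$ asks for an $x\in K$ with
$$\langle f(x)+q,\,y-x\rangle\ge 0\quad\text{for all }y\in K.$$
Its solution set is $\mathrm{SOL}(f,K,q)$. On a cone $C$, it is the complementarity problem $\mathrm{CP}(f,C,q)$. We say that $f$ has the **U**-property on $K$ if there is at most one solution for every $q$, and the **GUS**-property if there is exactly one.

Gowda and Sossa [7, Theorem 7.1] proved that **U** implies **GUS** for a weakly homogeneous map of positive degree on a pointed cone $C$, when its leading term $f^\infty$ satisfies
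$$\mathrm{SOL}(f^\infty,C,0)=\{0\}.\tag{1}$$
In [7, Remark 5] they left open whether (1) is needed. Gowda [6, Section 6] had raised the same question for polynomial maps on the nonnegative orthant. For a polynomial map, $f^\infty$ is the homogeneous part of highest degree.

The map $(x_1,\arctan x_2)$ on $\mathcal R^2_+$ shows that (1) cannot simply be deleted for general weakly homogeneous maps. For polynomial maps, however, there is reason to expect a positive answer. When $K=H$, the implication **U** $\Rightarrow$ **GUS** says that injective polynomial maps are surjective. This real version of the Ax–Grothendieck theorem was proved by Białynicki-Birula and Rosenlicht [2], and extended to real algebraic sets by Kurdyka [9]. It requires nothing of the leading term. Accordingly, we say that $K$ has *property* (AG) if every polynomial map with the **U**-property on $K$ has the **GUS**-property. We prove the following.

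- On every proper cone of dimension at least two, there is a polynomial map of degree six that has the **U**-property and is unsolvable for an open set of vectors $q$. Condition (1) fails along just one ray, which can be any interior ray of the cone (Theorem 3.1).

- Suppose that $K$ has dimension at most two, or lies within bounded distance of the span of its recession cone. Then $K$ has property (AG) if and only if it is bounded, an affine subspace, or a half-line (Theorem 6.1).

- There is an unbounded, line-free closed convex set with nonempty interior in $\mathcal R^3$ that has property (AG). Thus the classification does not extend to all convex sets, and it first fails in dimension three (Theorem 7.2).

The **GUS**-property for nonlinear maps on the orthant was characterized by Megiddo and Kojima [10]. On the orthant, **U** implies **GUS** for linear maps [4] and for homogeneous polynomial maps [6, Proposition 6.2]. Hieu [8, Proposition 4.3] obtained **GUS** for strictly monotone polynomial maps on convex sets containing the origin, under the analogue of (1). Pham and Nguyen [11, Example 4.1] gave an unsolvable generalized complementarity problem whose pair of polynomial maps is a **P**-function on the feasible set. That example concerns a single problem, whereas here uniqueness is required for every $q$.

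Our counterexamples use a familiar device: a polynomial can stay bounded along a curve such as $xy=1$. This is seen in $x^2+(xy-1)^2$ and in Pinchuk's map [12]. The main work is to combine this behavior with uniqueness on a set whose boundary is arbitrary. Strict monotonicity, the usual source of uniqueness, is not available (Remark 1).

## 2 Preliminaries

We write $K^\infty$ for the recession cone of $K$ and
$$N_K(x):=\{\nu:\langle \nu,y-x\rangle\le0\text{ for all }y\in K\}$$
for its normal cone at $x\in K$. Thus $x$ solves $\mathrm{VI}(f,K,q)$ exactly when $-f(x)-q\in N_K(x)$. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The dual of a cone $C$ is $C^*$. We do not require $f(0)=0$, since subtracting $f(0)$ only translates $q$.

### 2.1 Coordinates and products

Let $y\mapsto x_0+Ay$, with $A$ injective, parametrize the affine hull of $K$, and let $K'$ be the preimage of $K$. Then $\mathrm{VI}(f,K,q)$ is equivalent to $\mathrm{VI}(f',K',A^Tq)$, where $f'(y)=A^Tf(x_0+Ay)$. The map $A^T$ is onto, and every polynomial map $f'$ arises in this way. So property (AG) is an affine invariant. We may therefore assume that $K$ has nonempty interior and choose coordinates freely.

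If $f$ has **U** but not **GUS** on $K$, then the same holds for $(x,y)\mapsto(f(x),y)$ on $K\times\mathcal R^k$.

### 2.2 Normal vectors along a path

**Proposition 2.1.** *Suppose that $x(t)\in K$ and $\nu(t)\in N_K(x(t))$ on an open interval, and that both functions are differentiable at $t$. Then $\langle\nu'(t),x'(t)\rangle\ge0$, and $x'(t)$ is orthogonal to $N_K(x(t))$.*

*Proof.* For the first statement, divide $\langle\nu(\tau)-\nu(t),x(\tau)-x(t)\rangle\ge0$ by $(\tau-t)^2$ and let $\tau\to t$. For the second, note that if $\mu\in N_K(x(t))$, then $\tau\mapsto\langle\mu,x(\tau)\rangle$ has a maximum at $t$. □

We will repeatedly use the fact that a locally Lipschitz function is strictly increasing if its derivative is positive almost everywhere.

### 2.3 Known results

**(F1)** An injective polynomial map $\mathcal R^n\to\mathcal R^n$ is surjective [2].

**(F2)** Let $f$ be continuous on $K$. If $\{x\in K:\langle f(x)+q,x-\hat x\rangle<0\}$ is bounded for some $\hat x\in K$, then $\mathrm{VI}(f,K,q)$ has a solution [5, Proposition 2.2.3]. In particular, a solution exists when $K$ is bounded.

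**(F3)** A continuous semialgebraic function on a closed semialgebraic subset of $\mathcal R^n$ is bounded in absolute value by $c(1+\|x\|^2)^\ell$ for some $c$ and $\ell$ [3, Proposition 2.6.2].

**Remark 1.** A strictly monotone polynomial map cannot be a counterexample on any $K$. Suppose that $\mathrm{VI}(f,K,q)$ has no solution. Then, for large $k$, a solution $x_k$ on $K\cap\{\|x\|\le k\}$ has norm $k$. Monotonicity gives $\langle f(y)+q,y-x_k\rangle\ge0$ for each $y\in K$ and all large $k$. Hence a cluster point $d\in K^\infty$ of $x_k/k$ satisfies $\langle f(y)+q,d\rangle\le0$ on $K$. This is impossible, because $t\mapsto\langle f(y+td),d\rangle$ is a strictly increasing polynomial on $[0,\infty)$.

## 3 An example of degree six on proper cones

Up to a linear change of coordinates, a single map serves for all proper cones of a given dimension.

**Theorem 3.1.** *Let $C$ be a proper cone in $H$, where $n=\dim H\ge2$, and let $d\in\operatorname{int}(C)$. There are a polynomial map $f$ of degree six and a linear isomorphism $q\mapsto(a,b)$ from $H$ onto $\mathcal R^{n-1}\times\mathcal R$ with the following properties.*

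(a) *$\mathrm{CP}(f,C,q)$ has exactly one solution if $b<\|a\|^2$, and no solution otherwise.*

(b) *$f^\infty(C)\subseteq C^*$ and $\mathrm{SOL}(f^\infty,C,0)=\{td:t\ge0\}$.*

(c) *For every $q$ there is an $x\in\operatorname{int}(C)$ with $f(x)+q\in\operatorname{int}(C^*)$.*

*Proof.* Choose linear coordinates $x=(u,\sigma)\in\mathcal R^{n-1}\times\mathcal R$ in which $d=(0,1)$ and $\sigma>0$ on $C\setminus\{0\}$. Then
$$C=\{(\sigma\xi,\sigma):\sigma\ge0,\ \xi\in B\},$$
where $B$ is compact and convex. After scaling $u$, we may assume that $B$ contains the ball of radius $5$ about the origin. Fix a unit vector $e\in\mathcal R^{n-1}$, put $s:=1+\sigma$, and define $f:=(w,g)$ by
$$w:=s(su-e),\qquad g:=(s^2-1)\|su-e\|^2-\langle u,e\rangle.\tag{2}$$
In terms of $w$ and $s$,
$$g=(1-s^{-2})\|w\|^2-s^{-2}\langle w,e\rangle-s^{-1}.\tag{3}$$
The partial derivative of (3) with respect to $s$ is
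$$\Delta:=\|u\|^2+(2s-1)s^{-4}\|w\|^2.\tag{4}$$
This is positive for $s\ge1$, since $u$ and $w$ cannot both vanish.

(a) Write $q=-(a,b)$. Put $\nu:=a-w$, $h(\nu):=\max_{\xi\in B}\langle\nu,\xi\rangle$, and $\lambda:=s^2\sigma$. At $x=(\sigma\xi,\sigma)$ we have $w=\lambda\xi-se$, and the complementarity conditions read
$$g-h(\nu)\ge b,\qquad \sigma\big(g-\langle\nu,\xi\rangle-b\big)=0.$$
For $\sigma>0$, they hold exactly when $\nu\in N_B(\xi)$ and $g-h(\nu)=b$. The first of these conditions says that
$$\xi=\xi(\sigma):=\Pi_B\Big(\frac{a+se}{\lambda}\Big),$$
where $\Pi_B$ is the projection onto $B$.

Let $G(\sigma)$ be the value of $g-h(\nu)$ at $(\sigma\xi(\sigma),\sigma)$, and let $G(0)$ be its value at the origin. Then $G$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. The solutions of $\mathrm{CP}(f,C,q)$ correspond bijectively to the solutions of
$$\sigma\ge0,\qquad G(\sigma)\ge b,\qquad \sigma\,(G(\sigma)-b)=0.$$
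For large $\sigma$ we have $\xi(\sigma)\in\operatorname{int}(B)$, so $\nu=0$ and $w=a$. By (3), $G(\sigma)\to\|a\|^2$. Thus (a) follows once we show that $G'>0$ almost everywhere.

Fix a $\sigma>0$ at which $\xi$ and $G$ are differentiable. If $\xi(\sigma)\in\operatorname{int}(B)$, then $w=a$ near $\sigma$, and $G'=\Delta>0$.

Suppose that $\xi(\sigma)\in\partial B$. Then $\Delta\ge\|u\|^2\ge25\sigma^2$. The function $\tau\mapsto h(\nu(\tau))-\langle\nu(\tau),\xi(\sigma)\rangle$ has a minimum at $\sigma$, so $(h(\nu))'=-\langle w',\xi\rangle$. Differentiating (3) and substituting $w=\lambda\xi-se$, we obtain
$$G'=\Delta+\alpha\langle w',\xi\rangle-\beta\langle w',e\rangle,$$
where
$$\alpha:=1+2\sigma(s^2-1),\qquad\beta:=1+(1-s^{-2})(2s-1).$$
Proposition 2.1 gives $\langle w',\xi'\rangle\le0$. Since $\lambda\xi'=w'-\lambda'\xi+e$, this means
$$\lambda'\langle w',\xi\rangle\ge\|w'\|^2+\langle w',e\rangle.$$
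With $\kappa:=\alpha/\lambda'$, it follows that
$$G'\ge\Delta+\kappa\|w'\|^2-|\beta-\kappa|\,\|w'\|\ge\Delta-\frac{(\beta-\kappa)^2}{4\kappa}.$$
Now
$$\kappa=\frac{1+4\sigma^2+2\sigma^3}{1+4\sigma+3\sigma^2},\qquad 
\kappa-1=\frac{\sigma(2\sigma^2+\sigma-4)}{1+4\sigma+3\sigma^2},\qquad
\beta-1=\sigma(2+s^{-1}-s^{-2}).$$
We have $\kappa\ge\frac12$, because $1-4\sigma+5\sigma^2>0$. Also $|\kappa-1|\le4\sigma$ and $|\beta-1|\le3\sigma$. Therefore $G'\ge25\sigma^2-\frac{49}{2}\sigma^2>0$.

(b) The leading term is $f^\infty(u,\sigma)=(0,\sigma^4\|u\|^2)$, and $(0,1)\in\operatorname{int}(C^*)$. On $C$, the product $\langle f^\infty(x),x\rangle=\sigma^5\|u\|^2$ vanishes exactly when $u=0$.

(c) Take $x\in\operatorname{int}(C)$ with $u\neq0$. Then $t^{-6}(f(tx)+q)\to f^\infty(x)\in\operatorname{int}(C^*)$ as $t\to\infty$. □

**Remark 2.** Statement (a) also holds for the map (2) on the half-space $\{\sigma\ge0\}$. There the condition on $u$ is the equation $w=a$. By (3) and (4), $g$ increases strictly to $\|a\|^2$ along this curve. In particular, the half-plane does not have property (AG).

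**Example 1.** On $\mathcal R^3_+$, degree three suffices. We lower the degree by adding a variable, in the spirit of Bass, Connell and Wright [1]. For $(u,v,\sigma)\ge0$, put $s=1+\sigma$, $t=su-1$, $w=st$, and
$$f(u,v,\sigma):=\big(w,\ \ v-t-s,\ \ s^2-u+w+v^2-2v(t+s)\big).$$
For $q=-(a,c,b)$, the first two complementarity conditions give
$$u=\max\{0,(a+s)/s^2\},\qquad v=\max\{0,t+s+c\}.$$
Along this curve, the third component of $f$ is a continuous function $G(\sigma)$, given as follows.

| | $v=0$ | $v>0$ |
|---|---|---|
| $u=0$ | $s^2-s$ | $c^2-1+s$ |
| $u>0$ | $s^2-u+a$ | $c^2-a-u-t^2$ |

Where $u>0$, we have $t=a/s\ge-1$ and $u'=-(1+2t)/s^2\le1$. So the lower right entry has derivative $(1+2t+2st^2)/s^2>0$, and the other three have derivative at least $1$. Moreover, $G(\sigma)\to c^2-a$. Hence there is exactly one solution if $a+b<c^2$, and none otherwise.

## 4 Convex sets without lines

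The preceding proof relies on the slices of a cone being homothetic. For other sets we take $f=V\nabla P$, where $P$ is strongly convex and $V$ is positive. All candidate solutions then lie on a path of minimizers, and uniqueness becomes a differential inequality for $V$ along that path.

**Proposition 4.1.** *Let $K\subset\mathcal R^n$, $n\ge2$, be an unbounded closed convex set that has nonempty interior and contains no line. Assume one of the following:*

(A) *$K$ lies within bounded distance of $\operatorname{span}(K^\infty)$.*

(B) *$n=2$ and $K^\infty$ is a ray.*

*Then some polynomial map has the **U**-property but not the **GUS**-property on $K$.*

*Proof.* **Step 1: Coordinates.** Let $d$ be in the relative interior of $K^\infty$. Moving from an interior point of $K$ in the direction $-d$, we reach a boundary point, which we take as the origin. Then $td\in\operatorname{int}(K)$ for all $t>0$.

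Choose a linear functional $\sigma$ that is positive on $K^\infty\setminus\{0\}$. In case (B), take one that supports $K$ at the origin, so that $\sigma\ge0$ on $K$. Normalizing an unbounded sequence in $K$ shows that $\sigma(x)/\|x\|$ is bounded below by a positive constant for large $x\in K$. Scale $\sigma$ so that $s:=1+\sigma\ge\frac12$ on $K$, and then scale $d$ so that $\sigma(d)=1$.

Complete $\sigma$ to linear coordinates $x=(u,\sigma)$ with $d=(0,1)$. In case (A), do this so that
$$\operatorname{span}(K^\infty)=\{x:u_i=0\text{ for }i\in J\}$$
for an index set $J$. In case (B), put $J=\emptyset$. Let $j_i=4$ for $i\in J$ and $j_i=2$ otherwise, and write $j:=j_1$. Define
$$E:=\Big(\sum_i s^{j_i}u_i^2\Big)^{1/2},\qquad 
|v|_x^2:=\sum_i s^{j_i}v_i^2+s^2v_\sigma^2,\qquad 
\rho:=|x|_x=(E^2+s^2\sigma^2)^{1/2}.$$
The ratio $E/s^2$ is bounded on $K$. After scaling $u$, we have
$$K\subseteq D:=\{x:s\ge\tfrac12,\ E\le s^2/32\}.$$
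On $D$ we have $\rho\le\sqrt2\,s^2$, and $\|x\|/s$ is bounded.

Choose $r>0$ so that $(u,1)\in\operatorname{int}(K)$ whenever $\|u\|\le2r$. In case (A), require also that such a point lies in $K^\infty$ if $u_J=0$. We claim that, in case (A),
$$E\ge r\,s|\sigma|\quad\text{on }\partial K.\tag{5}$$
Indeed, suppose that $x\in K$ and $E<rs|\sigma|$.

- If $\sigma<0$, then $\|u\|<2r|\sigma|$, so $-x\in\operatorname{int}(K)$. This contradicts $0\in\partial K$.
- If $0<\sigma\le1$, then $\|u\|<r\sigma$, so $x\in\operatorname{int}(K)$.
- If $\sigma>1$, then $\|u_J\|<r$ and $\|u_{J^c}\|<r\sigma$, so
$$x=(u_J,u_{J^c}/\sigma,1)+(\sigma-1)(0,u_{J^c}/\sigma,1)\in\operatorname{int}(K)+K^\infty=\operatorname{int}(K).$$

This proves (5). In case (B), the choice of $r$ gives
$$|u|\ge r\min\{\sigma,1\}\quad\text{on }\partial K.\tag{6}$$

**Step 2: The potential.** For $0<\varepsilon\le\min\{1/32,r/16\}$, define the polynomials
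$$P:=s^4-4s+3+E^2-2\varepsilon\sigma u_1,$$
$$w_i:=\tfrac12\,\partial P/\partial u_i=s^{j_i}u_i-\varepsilon\sigma\delta_{i1},\qquad W:=\sum_i s^{4-j_i}w_i^2.$$
Let $\Gamma$ be the curve $\{w=0,\ s\ge\frac12\}$, parametrized by $\sigma$. On $\Gamma$ we have $P=s^4-4s+3-\varepsilon^2\chi$, where $\chi:=\sigma^2s^{-j}$. Hence
$$\nabla P=(0,\pi(\sigma))\ \text{ on }\Gamma,\qquad \pi:=4(s^3-1)-\varepsilon^2\chi'.$$
Since $\chi$ is a polynomial in $1/s$, we can fix $\varepsilon$ so small that, for all $s\ge\frac12$,
$$\pi'>0\qquad\text{and}\qquad s\pi'-3\pi=12-\varepsilon^2(s\chi''-3\chi')>0.\tag{7}$$
From now on, $\lesssim$ and $\gtrsim$ denote inequalities up to positive factors that depend only on the data fixed so far.

The Hessian $\mathcal H$ of $P$ satisfies
$$\langle\mathcal Hv,v\rangle\ge12s^2v_\sigma^2+2\sum_i s^{j_i}v_i^2+4\sum_i j_is^{j_i-1}u_iv_iv_\sigma-4\varepsilon v_1v_\sigma.$$
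On $D$, the third term is at most $16E|v|_x|v_\sigma|/s\le\frac12|v|_x^2$ in absolute value. So is the fourth, because $|v_1v_\sigma|\le4|v|_x^2$. Using also $s^4-4s+3=\sigma^2(s^2+2s+3)$ and the Cauchy–Schwarz inequality, we find that on $D$,
$$\langle\mathcal Hv,v\rangle\ge|v|_x^2,\qquad \tfrac12\rho^2\le P\le18\rho^2,\qquad|\langle\nabla P,v\rangle|\lesssim\rho\,|v|_x.\tag{8}$$
In particular, $P$ is strongly convex on $K$.

**Step 3: Paths of minimizers.** For $p\in\mathcal R^n$ and $t\in\mathcal R$, let $x(t)$ minimize $P(x)-e^t\langle p,x\rangle$ over $K$. By strong convexity, $x(t)$ is well defined and locally Lipschitz. If $V>0$ on $K$, then
$$\mathrm{SOL}(V\nabla P,K,-p)=\{x(t):e^tV(x(t))=1\}.\tag{9}$$
A dot will denote the derivative along the path, at a time where $x(t)$ is differentiable. We will find a polynomial $V>0$ such that $V+\dot V>0$ at all such times, for every $p$.

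Apply Proposition 2.1 to $\nu=e^tp-\nabla P(x)$, for which $\dot\nu=\nu+\nabla P-\mathcal H\dot x$. This gives $\langle\mathcal H\dot x,\dot x\rangle\le\dot P$. By (8),
$$|\dot x|_x^2\le\dot P,\qquad|\dot x|_x\lesssim\rho.\tag{10}$$
If $x(t)\in\operatorname{int}(K)$, then $\nu=0$ near $t$, and so
$$\mathcal H\dot x=\nabla P,\qquad\dot w=w.\tag{11}$$

**Step 4: An estimate for $W$.** For $x=x(t)\ne0$, put $z:=|\dot x|_x/\rho$. We show that
$$\dot W\ge-c_1zW\tag{12}$$
with a constant $c_1$ independent of $p$ and $t$. Note that $|\dot s|/s\le|\dot x|_x/s^2\le\sqrt2\,z$. Together with (11), this proves (12) at interior points.

Let $x\in\partial K$, and consider case (A). By (5),
$$s^{-2}\sqrt W\ge E-8\varepsilon s|\sigma|\ge E/2\gtrsim\rho.\tag{13}$$
From $\dot w_i=s^{j_i}\dot u_i+j_is^{j_i-1}u_i\dot s-\varepsilon\dot s\,\delta_{i1}$ and $E\le s^2/32$, we get $\sum_i s^{-j_i}\dot w_i^2\lesssim|\dot x|_x^2$. Therefore
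$$|\dot W|\lesssim zW+s^2\sqrt W\,|\dot x|_x\lesssim zW.$$

Now consider case (B). Here $u\ne0$, $s\ge1$, $w=s^2u-\varepsilon\sigma$, and $W=s^2w^2$. By (6),
$$\operatorname{sgn}(u)\,w\ge s^2|u|/2.\tag{14}$$
Let $(\mu_1,\mu_2)$ be a nonzero vector in $N_K(x)$, and put $\alpha=|\mu_2|$, $\beta=|\mu_1|$. Since $d\in K^\infty$ and $0\in K$, we have $\mu_2\le0$ and $\mu_1u\ge0$. Since $(\pm r,\sigma+1)\in K$, we have $\alpha+|u|\beta\ge r\beta$.

By Proposition 2.1, $\dot x$ is a multiple of $v:=(\operatorname{sgn}(u)\alpha,\beta)$. Furthermore,
$$\langle\nabla P,v\rangle=2|w|\alpha+\big(4(s^3-1)+2su^2-2\varepsilon u\big)\beta\ge|u|\,(\alpha+2|u|\beta-2\varepsilon\beta)>0.$$
As $\dot P\ge0$, the multiple is nonnegative. The derivative of $|w|$ in the direction $v$ is at least $s^2\alpha+2s|u|\beta-\varepsilon\beta\ge0$, and that of $s$ is $\beta\geq0$. So $\dot W\ge0$, and (12) is proved.

By (8) and (10), $\dot P\ge z^2P/18$. Consequently, for all sufficiently large integers $k$, the polynomial $Z_k:=WP^k$ satisfies
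$$Z_k+\dot Z_k\ge\big(1-c_1z+kz^2/18\big)Z_k\ge\tfrac12Z_k.\tag{15}$$
At $x=0$, both $Z_k$ and $\dot Z_k$ vanish.

**Step 5: The multiplier.** Define the polynomial
$$\theta:=s\,(1-s^{j-1}u_1/\varepsilon)^4=s^{-3}(1-w_1/\varepsilon)^4.$$
It is nonnegative on $D$ and equals $s^{-3}$ on $\Gamma$. The function
$$R:=\theta+\langle\nabla\theta,\mathcal H^{-1}\nabla P\rangle$$
is continuous and semialgebraic on $D$. By (11), it equals $\theta+\dot\theta$ at interior points of $K$.

At a point of $\Gamma\cap D$, the vector $v=\mathcal H^{-1}\nabla P$ is tangent to $\Gamma$ and has $v_\sigma=\pi/\pi'$. By (7),
$$R=s^{-4}(s\pi'-3\pi)/\pi'>0\quad\text{on }\Gamma\cap D.$$
Thus $W>0$ on the closed semialgebraic set $\{x\in D:R\le0\}$. Applying (F3) to $1/W$, we get $W\gtrsim s^{-\ell}$ on this set for some $\ell\ge0$. By (10), after increasing $\ell$ we also have $|\theta+\dot\theta|\lesssim s^\ell$ along every path.

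Since $\theta(0)=1$ and $|\dot x|_x\lesssim\rho$, there is a $\rho_0>0$, independent of $p$, such that $\theta+\dot\theta>0$ when $\rho\le\rho_0$. On $K\cap\{\rho\ge\rho_0\}$ we have $P\gtrsim s^4$. On $\partial K\cap\{\rho\ge\rho_0\}$ we have $W\gtrsim1$, by (13) in case (A) and by (6) and (14) in case (B). Hence
$$\theta+\dot\theta\le0\quad\Longrightarrow\quad W\gtrsim s^{-\ell}\ \text{ and }\ P\gtrsim s^4.$$
Fix $k\ge\ell$ for which (15) holds. For a sufficiently large constant $M$, the polynomial
$$V:=\theta+MZ_k$$
is positive on $K$ and satisfies $V+\dot V\ge\theta+\dot\theta+\frac M2Z_k>0$ along every path.

**Step 6: Conclusion.** For every $p$, the function $e^tV(x(t))$ is strictly increasing. By (9), $V\nabla P$ has the **U**-property.

Now take $p=(0,b)$ with $b\ge4$. We have $\pi(0)=0$ and $\pi(\sigma)\to\infty$. The points of $\Gamma$ with $\sigma>0$ satisfy $\|u\|=\varepsilon\sigma s^{-j}\le r\min\{\sigma,1\}$, so they belong to $K$. Therefore $x(t)$ is the point of $\Gamma$ at which $\pi(\sigma)=e^tb$, and
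$$e^tV(x(t))=\frac{\pi(\sigma)}{b\,s^3}.$$
This increases strictly to $4/b\le1$. By (9), there is no solution. □

## 5 Cylinders

A compact set and a line both have property (AG). The next result shows that their product need not.

**Proposition 5.1.** *Let $B\subset\mathcal R^m$, $m\ge1$, be a compact convex set with nonempty interior. Then $B\times\mathcal R$ does not have property (AG).*

*Proof.* We may assume that $0\in\partial B$ and that $\operatorname{int}(B)$ contains the closed ball of radius $r<1$ about a unit vector $e$. For $(u,s)\in B\times\mathcal R$, put
$$S:=1+s^2,\qquad w:=Su-se,\qquad z:=s\langle u,e\rangle,\qquad g:=z^k+Ms^k\|w\|^2.$$
The odd integer $k\ge3$ and the constant $M>0$ will be chosen below. Let $f:=(w,g)$.

First we note that
$$\|w\|<r|s|\quad\Longrightarrow\quad s>0\ \text{ and }\ u\in\operatorname{int}(B).\tag{16}$$
Indeed, the hypothesis gives $u\in(s/S)\operatorname{int}(B)$, where $0<|s|/S\le\frac12$. For $s>0$, this implies $u\in\operatorname{int}(B)$. For $s<0$, it implies $-u\in\operatorname{int}(B)$, contrary to $0\in\partial B$.

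For $q=-(a,b)$, the point $(u,s)$ is a solution exactly when
$$u=u(s):=\Pi_B\big((a+se)/S\big)\qquad\text{and}\qquad g(u(s),s)=b.$$
We show that $g$ increases strictly along this curve. Fix an $s\ne0$ at which $u(s)$ is differentiable. As $a-w\in N_B(u)$, Proposition 2.1 gives $\langle w',u'\rangle\le0$. Since $w'=Su'+2su-e$, we obtain
$$S\|u'\|\le2|s|\|u\|+1,\qquad\|w'\|\le4|s|\|u\|+2.\tag{17}$$

*Case 1: $\|w\|<r|s|/S$.* By (16), $s>0$ and $w=a$ near $s$. Since $S\|a\|<s$,
$$z=\frac{s\,(s+\langle a,e\rangle)}{S}>0,\qquad z'=\frac{2s+(1-s^2)\langle a,e\rangle}{S^2}>0.$$
Hence $g'>0$.

*Case 2: $\|w\|\ge r|s|/S$.* Here $\|u\|\le(\|w\|+|s|)/S\le(1+1/r)\|w\|$. By (17),
$$|z'|\le\|u\|+|s|\|u'\|\le(3+4/r)\|w\|.$$
As $B$ is bounded, it follows that $|(z^k)'|\le c_ks^{k-1}\|w\|^2$, where $c_k$ depends only on $k$, $r$ and $B$.

If $u\in\operatorname{int}(B)$, then $w'=0$. If $u\in\partial B$, then (16) gives $|s|\le\|w\|/r$, and so $S\|u\|\le(1+1/r)\|w\|$. In both situations, by (17), $|s|\|w'\|\le L\|w\|$ with $L:=4+6/r$. Therefore
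$$g'\ge\big(M(k-2L)-c_k\big)s^{k-1}\|w\|^2.$$
This is positive if we choose $k\ge2L+1$ and then $M>c_k$.

These choices do not depend on $a$, so $f$ has the **U**-property. For $a=0$ and $s\ge0$, we have $u(s)=se/S$ and $g=(s^2/S)^k<1$. Since $g$ increases along the whole curve, there is no solution when $a=0$ and $b\ge1$. □

## 6 The main result

**Theorem 6.1.** *Let $K$ be a nonempty closed convex set in $H$. Suppose that $\dim K\le2$, or that $K$ lies within bounded distance of $\operatorname{span}(K^\infty)$. Then the following are equivalent:*

(a) *Every polynomial map with the **U**-property on $K$ has the **GUS**-property.*

(b) *$K$ is bounded, an affine subspace, or a half-line.*

**Note:** The hypothesis holds for all closed convex cones, all polyhedra, and all closed convex sets whose recession cone has nonempty interior.

*Proof.* $(b)\Rightarrow(a)$. Bounded sets are covered by (F2), and affine subspaces by (F1). Let $f$ be a polynomial with the **U**-property on $[0,\infty)$. If $f(x)\le f(0)$ for some $x>0$, then both $0$ and $x$ are solutions for $q=-f(x)$. So $f(x)>f(0)$ for all $x>0$, and therefore $f(x)\to\infty$. For any $q$, either $f(0)+q\ge0$ or $f+q$ has a positive zero. In both cases there is a solution.

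$(a)\Rightarrow(b)$. By Section 2.1, we may write $K=K_0\times\mathcal R^k$, where $K_0\subset\mathcal R^n$ has nonempty interior and contains no line. The hypothesis on $K$ passes to $K_0$. If (b) fails, then one of the following holds.

- $K_0$ is unbounded and $n\ge2$. If $K_0$ does not satisfy (A), then $n=2$ and $K_0^\infty$ is a ray. So Proposition 4.1 applies to $K_0$.
- $K_0$ is a half-line and $k\ge1$. Then Remark 2 applies to $K_0\times\mathcal R$.
- $K_0$ is bounded, $n\ge1$ and $k\ge1$. Then Proposition 5.1 applies to $K_0\times\mathcal R$.

In each case, we extend the counterexample by the identity map on the remaining coordinates. Thus (a) fails. □

**Corollary 6.2.** *A closed convex cone has property (AG) if and only if it is a linear subspace or a ray. In particular, for polynomial maps on a pointed cone $C$, assumption (1) can be removed from [7, Theorem 7.1] if and only if $\dim C\le1$.*

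## 7 An exceptional convex set

We now show that the hypothesis of Theorem 6.1 cannot be omitted. The idea is that uniqueness forces monotonicity along edges. A set with sufficiently varied edges far from the origin then restricts the highest order terms of a polynomial map.

Call a pair $(x,y)$ of points of $K\subset\mathcal R^3$ an *edge* if $N_K(x)\cap N_K(y)$ contains two linearly independent vectors and $\langle\mu,x-y\rangle>0$ for some $\mu\in N_K(x)$.

**Lemma 7.1.** *If $f$ has the **U**-property on $K$ and $(x,y)$ is an edge, then $\langle f(x)-f(y),x-y\rangle>0$.*

*Proof.* The common normals span the plane $(x-y)^\perp$. The convex cone $N_K(x)-N_K(y)$ contains this plane and $\mu$. So it contains every $v$ with $\langle v,x-y\rangle\ge0$. If the conclusion failed, we could write $f(y)-f(x)=\nu_x-\nu_y$ with $\nu_x\in N_K(x)$ and $\nu_y\in N_K(y)$. Both $x$ and $y$ would then be solutions for $q=-f(x)-\nu_x$. □

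**Theorem 7.2.** *There is an unbounded, line-free closed convex set $K\subset\mathcal R^3$ with nonempty interior for which the following holds. If $f$ is a polynomial map with the **U**-property on $K$, then there are $\hat x\in K$ and $c>0$ such that*
$$\langle f(x),x-\hat x\rangle\ge c\|x\|^2\quad\text{for all sufficiently large }x\in K.$$
*In particular, $K$ has property (AG).*

*Proof.* **Construction.** Write points of $\mathcal R^3$ as $(u,s)\in\mathcal R^2\times\mathcal R$, and let $\bar x$ be the $u$-part of $x$. Let $O$ be the open positive orthant of $\mathcal R^3$. Choose a countable dense set of pairs $(a,b)\in O\times O$ with $\bar a,\bar b$ linearly independent. List these pairs as $(a_k,b_k)$, $k\ge1$, so that each occurs infinitely often.

Start with the point $x_0=(0,0,1)$. At stage $k$, we add the points
$$x_k=\operatorname{diag}(R_k,R_k,S_k)\,a_k,\qquad y_k=\operatorname{diag}(R_k,R_k,S_k)\,b_k,$$
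and select three affine functions on $\mathcal R^2$, as follows.

1. Take $R_k\ge k$ so large that the $u$-parts of all earlier points lie strictly on one side of the line through $\bar x_k$ and $\bar y_k$. This is possible because the line through $\bar a_k$ and $\bar b_k$ misses the origin.

2. Take $S_k\ge e^{R_k}$ so large that $x_k$ and $y_k$ lie in $\{s\ge e^{\|u\|}\}$ and above the graphs of all affine functions selected earlier.

3. Take two distinct affine functions whose graphs contain $x_k$ and $y_k$. Take a third whose graph contains $x_k$ and passes strictly below $y_k$. From all three, subtract a large multiple of an affine function that vanishes on the line in item 1 and is positive at the $u$-parts of the earlier points. The earlier points then lie above all three graphs.

Let $K$ be the closed convex hull of the upward vertical rays from all these points. Then
$$K\subseteq\{(u,s):u\ge0,\ s\ge e^{\|u\|}\}.\tag{18}$$
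The set $K$ is unbounded, contains no line, and has nonempty interior. It lies on or above the graph of every selected function $\phi$. The normal vectors $(\nabla\phi,-1)$ show that each $(x_k,y_k)$ is an edge. The vectors $-e_1,-e_2,-e_3$ show that $(x_0,x_0+e_3)$ is an edge as well.

**A monotone limit.** Let $f=(\bar f,f_3)$ be a polynomial map with the **U**-property on $K$. By Lemma 7.1, $f_3(x_0+e_3)>f_3(x_0)$, so $f_3$ depends on $s$. Hence
$$m:=\max\{\deg_s\bar f,\ 1+\deg_sf_3\}\ge2.$$
Let $A(u)$ be the coefficient of $s^m$ in $\bar f$, and let $B(u)$ be the coefficient of $s^{m-1}$ in $f_3$. They are not both zero. Put $\kappa:=\max\{1+\deg A,\deg B\}$, with $\deg0=-\infty$. Let $A_*$ and $B_*$ be the homogeneous parts of $A$ and $B$ of degrees $\kappa-1$ and $\kappa$, respectively, where $A_*=0$ if $\kappa=0$. These are not both zero. Define
$$F(u,s):=\big(s^mA_*(u),\ s^{m-1}B_*(u)\big).$$

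Let $k\to\infty$ through the indices at which $(a_k,b_k)$ is a fixed pair $(a,b)$. Since $R_k\to\infty$ and $S_k\ge e^{R_k}$,
$$R_k^{-\kappa}S_k^{-m}\langle f(x_k)-f(y_k),x_k-y_k\rangle\longrightarrow\langle F(a)-F(b),a-b\rangle.$$
By Lemma 7.1 and density, $F$ is monotone on $O$. Its Jacobian at $(u,1)$ is therefore positive semidefinite. That is, for all $u>0$, $v\in\mathcal R^2$ and $\eta\in\mathcal R$,
$$\langle DA_*(u)v,v\rangle+\eta\,\langle mA_*(u)+\nabla B_*(u),v\rangle+(m-1)B_*(u)\,\eta^2\ge0.\tag{19}$$
In particular, $B_*(u)\ge0$ for $u>0$.

**The highest order terms.** Suppose that $\kappa\ge2$. Put $\alpha:=\langle A_*(u),u\rangle$ and take $v=u$ in (19). Euler's identity gives
$$(\kappa-1)\alpha+(m\alpha+\kappa B_*)\,\eta+(m-1)B_*\,\eta^2\ge0\quad\text{for all }\eta.$$
So $\alpha\ge0$, and
$$4m\kappa\,\alpha B_*\le(m\alpha+\kappa B_*)^2\le4(m-1)(\kappa-1)\,\alpha B_*.$$
This forces $\alpha=B_*=0$ for all $u>0$. Thus $B_*$ is the zero polynomial. The coefficient of $\eta$ in (19) must then vanish, so $A_*=0$ as well. This is a contradiction.

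Hence $\kappa\le1$, so $A$ is constant and $B(u)=B_0+\langle\beta,u\rangle$. If $\kappa=0$, then $A=0$, $\beta=0$ and $B_0>0$. If $\kappa=1$, then (19) gives $\beta\ge0$ and $A=-\beta/m$, and so $\beta\ne0$. In both cases $A=-\beta/m$. Also, in both cases one of the points $x_k$, which we call $\hat x=(\hat u,\hat s)$, satisfies
$$c_0:=B_0+\langle\beta,\hat u\rangle/m>0.$$

By (18), $u\geq0$ and $\|u\|\le\log s$ on $K$. Therefore, as $\|x\|\to\infty$ in $K$,
$$s^{-m}\langle f(x),x-\hat x\rangle=\langle A,u-\hat u\rangle+B(u)+o(1)=\Big(1-\frac1m\Big)\langle\beta,u\rangle+c_0+o(1).$$
Since $\langle\beta,u\rangle\ge0$, $m\ge2$ and $\|x\|/s\to1$, the stated inequality follows. By (F2), $\mathrm{VI}(f,K,q)$ is solvable for every $q$. □

**Concluding Remarks.** We have shown that the uniqueness theorem of Gowda and Sossa fails without its hypothesis on the leading term on every pointed cone of dimension at least two, even for polynomial maps. Among cones, polyhedra and planar convex sets, uniqueness implies solvability for all polynomial maps only on bounded sets, affine subspaces and half-lines. In dimension three there are further such sets. The one constructed above is not semialgebraic, and we do not know whether the equivalence in Theorem 6.1 holds for every semialgebraic closed convex set. We have also not determined the least degree of a counterexample on a given cone.
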